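# Short Proofs for Facility Location Games with Fractional Preferences and Limited Resources

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents on $[0,1]$ each divide one unit of support between two facilities, of which only one can be built. Fang and Liu (AAMAS 2024) bounded how well strategy-proof mechanisms can approximate the optimal social utility in this model. We give short, self-contained proofs of all the bounds in their summary table. The randomized upper bound of $\frac43$ for known preferences becomes one application of the AM–GM inequality. The deterministic upper bound of 6 needs no case analysis.

Each lower bound uses two instances that differ in one agent, and three of the bounds improve. For known positions, two agents give 3 for deterministic and $\frac43$ for randomized mechanisms, in place of 1.554 and 1.2. For known preferences, four agents give $\frac{16}{15}$ for randomized mechanisms, in place of 1.043.

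We also recover the bounds for choosing $k$ out of $m$ facilities, where the lower bounds assume $m\ge k(k+1)$. Two group strategy-proofness claims need correction. The $\frac43$ mechanism has the property universally but not in expectation, and for $k\ge2$ the median mechanism must be replaced by a simpler one.

## KEYWORDS

Facility location; Fractional preferences; Strategy-proofness; Approximation ratio

## 1 INTRODUCTION

In a facility location game, a planner decides where to build from the reports of self-interested agents. Without payments, truthful reporting may be incompatible with optimality, and one asks how much utility must be given up.

Suppose that a town can afford either a library or a swimming pool. A resident's benefit depends on how far away the building is and on her share of interest in it. Fang and Liu [4] studied this problem in three settings:

- **Known-preferences:** only positions can be misreported.
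- **Known-positions:** only preferences can be misreported.
- **General:** both can be misreported.

Their main result is a table of upper and lower bounds for these settings. Our aim is a simpler proof of the whole table.

### 1.1 Related Work

Median rules go back to Moulin [7], and approximate mechanism design without money to Procaccia and Tennenholtz [9]. Fractional preferences are due to Fong et al. [5].

The closest work besides [4] is that of Deligkas, Filos-Ratsikas and Voudouris [2], who introduced limited resources for approval preferences. We take from them the use of the midpoint, the class of lotteries over medians, and the proof of the deterministic lower bound of 2. The $\frac43$ rule in [4] is the weighted form of their Mirror mechanism. Kanellopoulos and Voudouris [6] treat approval preferences with candidate locations.

Two further ideas come from voting. Probabilities proportional to squared support appear in work on metric distortion [1]. The factor 3 in the proof of Theorem 5.1 is the folklore distortion, in the sense of [8], of majority voting on two alternatives with unit-sum utilities.

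Our comparisons are with the main text of [4] and the arXiv version of [2]. We have not seen the appendix of [4] or the full text of its journal version [3]. No proof below relies on a result of these papers.

### 1.2 Our Contribution

**Main Theorem.** *For choosing one of two facilities, all bounds in Table 1 hold.*

**Table 1.** Upper bounds (UB), and lower bounds (LB) for all strategy-proof (SP) mechanisms. GSP means group strategy-proof. Brackets give the bound of [4] where it is weaker.

| Setting | Deterministic | Randomized |
|---|---|---|
| Known-preferences | UB: 2, GSP (Thm. 3.1) | UB: 4/3, universally GSP (Thm. 3.3) |
| | LB: 2 (Thm. 3.2) | LB: 16/15 [1.043] (Thm. 3.4) |
| Known-positions | UB: 6, GSP (Thm. 5.1) | UB: 4, SP (Thm. 4.2) |
| | LB: 3 [1.554] (Thm. 4.1) | LB: 4/3 [1.2] (Thm. 4.3) |
| General | UB: 6, GSP (Thm. 5.1) | UB: 4, GSP (Thm. 5.2) |
| | LB: 3 [2] (Thm. 4.1) | LB: 4/3 [1.2] (Thm. 4.3) |

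Every upper bound in the table is proved for the mechanism that [4] names. The simplifications are as follows.

- **The bound 2.** One comparison shows that the weighted median is both optimal and GSP. It then beats the midpoint, which replaces the pairing of agents in [2].
- **The bound $\frac43$.** The proof in [2] separates two cases and maximizes a rational function. We use a symmetric rule and one AM–GM inequality. The original rule follows by comparison, with no further calculation.
- **The bound 6.** The proof in [4] splits on the optimal facility and sums over three classes of agents. We use only that the majority winner holds a quarter of all support.
- **The lower bounds.** For known positions, [4] uses a coalition lemma on the way to 1.4 and adds agents to reach 1.554. We need two agents and no lemma. For known preferences, one construction gives both lower bounds.

The deterministic lower bound of 2 and the upper bounds of 4 already had short proofs. We include them for completeness and claim no simplification there.

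Two statements of [4] need correction. The $\frac43$ mechanism is a lottery over GSP mechanisms, which is what [4] argues and [2] states. It is not GSP when coalitions compare expected utilities (Example 3.1). Also, Mechanism 6.1 of [4] is not GSP for $k\ge2$. Theorem 6.1 obtains the claimed guarantee with a different mechanism.

*1.2.1 Paper Organization.* Section 2 fixes notation. Sections 3, 4 and 5 treat the three settings, Section 6 treats $k$ out of $m$ facilities, and Section 7 lists what remains open.

## 2 PRELIMINARIES

Each of $n\ge1$ agents has a position $x_i\in[0,1]$ and a preference $(p_{i,1},p_{i,2})$, whose entries are nonnegative and sum to 1. A mechanism builds one facility $F_j\in\{F_1,F_2\}$ at a point $y\in[0,1]$. Agent $i$ then has utility $p_{i,j}(1-|x_i-y|)$. The social utility of this outcome and the total weight of $F_j$ are

$$W_j(y)=\sum_i p_{i,j}\,(1-|x_i-y|),\qquad n_j=\sum_i p_{i,j}.$$

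Let $OPT=\max_{j,y}W_j(y)$, and let $SU$ be the expected social utility of the mechanism. The mechanism is *$\alpha$-approximate* if $OPT\le\alpha\cdot SU$ on every instance, with any number of agents.

A mechanism is *SP* if no agent can raise her expected utility by misreporting private information. It is *GSP* if no coalition can strictly raise the expected utility of all its members in this way. It is *universally GSP* if it is a lottery over deterministic GSP mechanisms whose probabilities depend only on public information. Universally GSP mechanisms are SP. Upper bounds for the general setting hold in the other two, and lower bounds for either of those hold in the general setting.

All distances are at most 1, and all distances to the midpoint are at most $\frac12$. Hence

$$W_j(\tfrac12)\ge \tfrac12 n_j\qquad\text{and}\qquad W_j(y)\le n_j\ \text{ for all } y. \tag{1}$$

## 3 KNOWN-PREFERENCES SETTING

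### 3.1 Deterministic mechanism

The *weighted median* $y_j$ is the least $y\in[0,1]$ with $\sum_{i:\,x_i\le y}p_{i,j}\ge\frac12n_j$.

**Mechanism 3.1** ([4]). *Build $F_1$ at $y_1$ if $n_1\ge n_2$. Otherwise build $F_2$ at $y_2$.*

The following fact about medians is classical.

**Lemma 3.1.** *Fix $j$. The point $y_j$ maximizes $W_j$. With known preferences, the rule "build $F_j$ at $y_j$" is GSP.*

*Proof.* Assume $n_j>0$, since otherwise all utilities vanish. Take $y\ne y_j$. Call an agent an *objector* if she is at $y_j$ or on the opposite side of $y_j$ from $y$. By the definition of $y_j$, the objectors hold at least half of the weight $n_j$, and more than half if $y<y_j$.

Moving the facility from $y_j$ to $y$ increases every objector's distance by $|y-y_j|$, and decreases no distance by more than this. Hence $W_j(y)\le W_j(y_j)$.

A coalition that gains from this move contains no objector. But while the objectors are truthful, the median cannot be $y$. If $y>y_j$, then $[0,y_j]$ still holds at least half of the weight. If $y<y_j$, then $[0,y]$ holds less than half. ∎

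Write $V_j=W_j(y_j)$. The lemma and (1) give

$$OPT=\max(V_1,V_2),\qquad \tfrac12n_j\le V_j\le n_j. \tag{2}$$

**Theorem 3.1.** *With known preferences, Mechanism 3.1 is GSP and 2-approximate.*

*Proof.* The chosen facility $F_w$ depends only on public information, so Lemma 3.1 gives GSP. By (2), $OPT\le\max(n_1,n_2)=n_w\le2V_w$. ∎

Both lower bounds of this section use one construction, adapted from [2]. Fix an SP mechanism and $0<\varepsilon<\frac12$. In instance $I$, each facility has two agents who give it weight 1, one at $\varepsilon$ and one at $1-\varepsilon$. Every outcome has social utility at most $1+2\varepsilon$.

Let $a$ be an agent with the least expected utility, and call this utility $u$. By symmetry, assume that she supports $F_1$ and is at $\varepsilon$. Obtain $I'$ by moving her to $1-\varepsilon$. In $I'$ we have $OPT=2$, while $F_2$ yields at most $1+2\varepsilon$. Strategy-proofness gives:

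> $(*)$ The output on $I'$ gives agent $a$, at her original position, expected utility at most $u$.

**Theorem 3.2** ([2, 4]). *With known preferences, no deterministic SP mechanism has ratio below 2.*

*Proof.* One facility is not built on $I$, so $u=0$. Building $F_1$ anywhere gives $a$ utility at least $\varepsilon$. By $(*)$, the mechanism builds $F_2$ on $I'$. Its ratio is at least $2/(1+2\varepsilon)$. Let $\varepsilon\to0$. ∎

### 3.2 Randomized mechanism

**Mechanism 3.2** ([2, 4]). *Build $F_j$ at $y_j$ with probability $q_j$, where $q_1+q_2=1$ and the $q_j$ depend only on the preferences.*

**Theorem 3.3.** *With known preferences, Mechanism 3.2 is universally GSP. It is $\frac43$-approximate under either of the following rules:*

*(a) $q_j=n_j^2/(n_1^2+n_2^2)$;*

*(b) the rule of [4]: with the facilities named so that $n_1\ge n_2$, take $q_2=n_1/(4n_1-2n_2)$.*

*Proof.* Lemma 3.1 gives the first claim. Let $F_j$ be optimal and let $F_\ell$ be the other facility. By (2), $V_\ell\ge\frac{n_\ell}{2n_j}V_j$, so

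$$OPT-SU=q_\ell\,(V_j-V_\ell)\le q_\ell\Bigl(1-\frac{n_\ell}{2n_j}\Bigr)OPT .$$

The loss is therefore at most $\frac14OPT$ provided that

$$q_\ell\,(4n_j-2n_\ell)\le n_j\qquad\text{for }(j,\ell)=(1,2),(2,1). \tag{3}$$

Under rule (a), condition (3) reads $3n_jn_\ell^2\le n_j^3+n_\ell^3+n_\ell^3$. This is the AM–GM inequality.

Rule (b) takes the largest $q_2$ that (3) allows for $(j,\ell)=(1,2)$. Its $q_1$ is thus at most that of rule (a). Lowering $q_1$ towards 0 cannot violate (3) for $(j,\ell)=(2,1)$, so (b) satisfies both inequalities. ∎

As [2, 4] show, no choice of the $q_j$ beats $\frac43$. Give each facility two agents of weight 1, and pick $j$ with $q_j\le\frac12$. Place the supporters of $F_j$ together and the other two agents at 0 and 1. Then $OPT=2$ and $SU=1+q_j\le\frac32$.

The next example shows that "universally" cannot be dropped from Theorem 3.3.

**Example 3.1.** Two agents at 0 have preferences $(\frac34,\frac14)$ and $(\frac13,\frac23)$. Two agents at 1 have preferences $(\frac23,\frac13)$ and $(\frac14,\frac34)$. Then $n_1=n_2=2$, $y_1=0$ and $y_2=1$, and both rules give $q_1=q_2=\frac12$. The second and third agents each have expected utility $\frac16$. If both report position $\frac12$, both medians move to $\frac12$, and each of these agents gets $\frac14$.

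**Theorem 3.4.** *With known preferences, no randomized SP mechanism has ratio below $\frac{16}{15}$.*

*Proof.* Take $\varepsilon=\frac14$ in the construction above. The four agents of $I$ share a utility of at most $\frac32$, so $u\le\frac38$.

Consider an outcome on $I'$, and let $v$ be its value to $a$ at her original position $\frac14$. Its social utility is at most $\frac32+v$. This is immediate for $F_2$. For $F_1$ at $y$, the triangle inequality gives

$$2-2|y-\tfrac34|\ \le\ 2-|y-\tfrac34|\ \le\ \tfrac52-|y-\tfrac14|\ =\ \tfrac32+v .$$

Taking expectations and using $(*)$, we get $SU\le\frac32+\frac38=\frac{15}8$, whereas $OPT=2$. ∎

## 4 KNOWN-POSITIONS SETTING

### 4.1 Deterministic mechanism

The upper bound of 6 follows from Theorem 5.1. For the lower bound, we weaken the winning agent's preference without changing the outcome.

**Theorem 4.1.** *With known positions, no deterministic SP mechanism has ratio below 3.*

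*Proof.* Consider an SP mechanism with finite ratio, and two agents at 0 with preferences $(1,0)$ and $(0,1)$. By symmetry, assume that it builds $F_2$, at the point $1-s$. Since the ratio is finite, $0<s\le1$.

Fix $0<r<s$ and change the preference of agent 2 to $(\frac r{1+r},\frac1{1+r})$. She can secure $\frac s{1+r}$ by reporting $(0,1)$, while $F_1$ gives her at most $\frac r{1+r}$. So $F_2$ is built again. It is built no closer to 0 than before, or she would report the new preference in the first instance. Hence $SU\le\frac s{1+r}$.

Building $F_1$ at 0 yields $\frac{1+2r}{1+r}$. The ratio is thus at least $\frac{1+2r}s$, which tends to $2+\frac1s\ge3$ as $r\to s$. ∎

### 4.2 Randomized mechanism

**Mechanism 4.1** ([4]). *Choose $j$ by a fair coin. Build $F_j$ halfway between the leftmost and rightmost agents who report positive weight for it, or at $\frac12$ if there are none.*

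**Theorem 4.2.** *With known positions, Mechanism 4.1 is SP and 4-approximate.*

*Proof.* Fix the coin toss $j$. An agent with $p_{i,j}=0$ is indifferent to the location. Any other agent can change it only by reporting weight 0, and only if she is an extreme supporter of $F_j$. The facility then moves away from her. This proves SP.

Every supporter of $F_j$ is within distance $\frac12$ of its location. So $SU\ge\frac14(n_1+n_2)=\frac n4\ge\frac14OPT$. ∎

**Theorem 4.3.** *With known positions, no randomized SP mechanism has ratio below $\frac43$.*

*Proof.* Place one agent at 0 and one at 1, both with preference $(\frac12,\frac12)$. Let $Y$ be the location that the mechanism outputs. By symmetry, assume $\mathbb E Y\ge\frac12$.

Change the preference of the agent at 0 to $(1,0)$, and let $Y'$ be the new location. In the first instance her utility depends only on the location, so SP forces $\mathbb EY'\ge\mathbb EY\ge\frac12$. In the second instance $OPT\ge1$, while

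$$SU\le\mathbb E\bigl[(1-Y')+\tfrac12Y'\bigr]\le\tfrac34. \qquad ∎$$

## 5 GENERAL SETTING

The lower bounds of 3 and $\frac43$ carry over from Section 4. It remains to prove the upper bounds.

### 5.1 Deterministic mechanism

**Mechanism 5.1** (Mechanism 4.1 of [4]). *Agent $i$ votes for $F_j$ if she reports $p_{i,j}>\frac12$. Build the facility with more votes at $\frac12$, breaking ties in favor of $F_1$.*

**Theorem 5.1.** *In the general setting, Mechanism 5.1 is GSP and 6-approximate.*

*Proof.* There are only two outcomes. Every member of a gaining coalition strictly prefers the losing facility, and so already votes for it. Changing these votes cannot make it win. This proves GSP.

At most half of the agents vote for the loser, and every other agent gives the winner $F_w$ weight at least $\frac12$. So $n_w\ge\frac n4$, and both $n_1$ and $n_2$ are at most $3n_w$. By (1), $OPT\le3n_w\le6\,W_w(\frac12)$. ∎

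The analysis is tight, as noted in [4]. Take two agents at 0 with preferences $(\frac12+\varepsilon,\frac12-\varepsilon)$ and $(0,1)$, and let $\varepsilon\to0$.

### 5.2 Randomized mechanism

**Mechanism 5.2** ([4]). *Choose a facility by a fair coin and build it at $\frac12$.*

**Theorem 5.2.** *In the general setting, Mechanism 5.2 is GSP and 4-approximate.*

*Proof.* The mechanism ignores all reports. By (1), $SU\ge\frac14(n_1+n_2)\ge\frac14OPT$. ∎

This completes the proof of the Main Theorem.

## 6 CHOOSING K OUT OF M FACILITIES

Now each agent divides her unit weight among $m$ facilities, and $1\le k<m$ of them are built. Her utility is the sum of her utilities from the built facilities. The bounds (1) and Lemma 3.1 still hold for each facility.

**Mechanism 6.1.** *Build the $k$ facilities with the largest $n_j$, all at $\frac12$, breaking ties by index.*

**Theorem 6.1.** *With known preferences, Mechanism 6.1 is GSP and 2-approximate.*

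*Proof.* The mechanism uses no private information. Let $T$ be the sum of the $k$ largest $n_j$. By (1), $OPT\le T\le2\,SU$. ∎

The mechanism of [4] builds the same facilities at their weighted medians. By Lemma 3.1 it is SP and 2-approximate, but for $k\ge2$ it is not GSP. To see this, add facilities of weight zero to Example 3.1. Both $F_1$ and $F_2$ are built, and the joint misreport raises each of the two utilities from $\frac13$ to $\frac12$.

We include the lower bounds of [4] for completeness. Only the value 3 is claimed as new.

**Theorem 6.2.** *If $m\ge k(k+1)$, every deterministic SP mechanism has ratio at least 2 with known preferences, and at least $2-\frac1k$ with known positions. For $k=1$ the latter bound improves to 3.*

*Proof.* Choose $k+1$ disjoint blocks of $k$ facilities each. An agent *of a block* gives weight $\frac1k$ to each of its facilities. Every outcome misses some block entirely.

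*Known preferences.* Give each block two agents, at $\varepsilon$ and $1-\varepsilon$, where $0<\varepsilon<\frac12$. Let $B$ be a missed block, and move its first agent to $1-\varepsilon$. Any facility of $B$ would give her positive utility at her original position, so by SP the block is still missed. Each facility outside $B$ yields at most $(1+2\varepsilon)/k$. Thus $SU\le1+2\varepsilon$, whereas building $B$ at $1-\varepsilon$ yields 2. Let $\varepsilon\to0$.

*Known positions.* Give each block one agent, at $\frac12$. Let the agent of a missed block shift all her weight to one facility $F$ of that block. By SP, $F$ is still not built. Every other facility yields at most $\frac1k$. Thus $SU\le1$, whereas $OPT\ge1+\frac{k-1}k$.

For $k=1$, repeat the proof of Theorem 4.1 with weight zero on the additional facilities. They give no utility to anyone, so the argument is unchanged. ∎

## 7 CONCLUSIONS AND OPEN PROBLEMS

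The approximation guarantees above rest on the estimates (1), the optimality of the weighted median, and one AM–GM inequality. Each lower bound changes the report of a single agent.

For one facility out of two, three gaps remain:

- With private preferences, the best deterministic ratio lies between 3 and 6.
- With private preferences, the best randomized ratio is bounded here only between $\frac43$ and 4.
- With known preferences, the best randomized ratio lies between $\frac{16}{15}$ and $\frac43$.

We also do not know whether, with known preferences, some $\frac43$-approximate mechanism is GSP with respect to expected utilities.
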